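# Exact connectivity criteria for the mean-field theory of binary recurrent networks, at fixed in-degree and at diverging in-degree under a spectral bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which deterministic networks of $N$ binary units with common in-degree $K$ obey mean-field theory, for i.i.d. initial states and finite times. For fixed $K\ge2$, the mean-field equation holds for all gains and parameters if and only if two walk-counting conditions hold. The column-sum condition of Farkhooi and Stannat is not sufficient. We then let $K\to\infty$ at any rate with $K/N\to p<1$, assuming couplings of order $K^{-1/2}$, smooth gains, and a centered, normalized connectivity $A$ of bounded operator norm. The asynchronous Gaussian theory holds for all parameters if and only if $A^k(A^\top)^l\to\delta_{kl}I$ in an averaged entrywise sense. Inhibitory networks with increasing gain, started at the balanced rate, have a deterministic asynchronous limit for all such parameters exactly when these products tend to multiples of $I$. The multiples label the universality classes. The Gaussian theory holds on explicit networks with no randomness in their wiring.

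---

Mean-field theory (MFT) replaces a recurrent network by one unit whose inputs are sampled independently from the population. It underlies the theory of the balanced state in sparse [2] and dense [3] random networks. Farkhooi and Stannat [1] asked when it is valid for a given connectivity matrix. They proposed that, at fixed in-degree $K$, a law of large numbers for the column sums suffices. They reached the Gaussian theory by sending first $N$ and then $K$ to infinity.

Known results give sufficient conditions. At bounded degree, MFT is exact when the ancestors of a unit form a tree [4], and local convergence of the graph gives convergence of the dynamics [5]. Deterministic networks of large degree are understood for weak couplings, of order $1/K$ [6]. For couplings of order $K^{-1/2}$, rigorous continuous-time theories use random matrices [7], including the recent universality results [8]. For discrete-time iterations, the randomness has been reduced to random signs or permutations [9]. Closest to our large-$K$ results, Gorini, Jones, Kunisky and Pesenti [10] treat polynomial iterations on deterministic symmetric matrices. They require strong delocalization, such as entries of size at most $N^{-1/2+o(1)}$.

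In this letter we give conditions that are both necessary and sufficient. At fixed $K$ they correct the criterion of Ref. [1]. At large $K$, under an operator-norm bound, they cover the joint limit in $K$ and $N$, from arbitrarily sparse to dense networks. They need no symmetry, no randomness in the matrix and no rate of delocalization. All proofs are in the Supplementary Material.

The *model network* is that of Ref. [1]. The matrix $J\in\{0,1\}^{N\times N}$ is deterministic and has all row sums equal to $K$. Each unit has an independent Poisson clock of rate one. When the clock of unit $i$ rings, $n_i$ is set to $1$ with probability $f(u_i)$ and to $0$ otherwise, where $f:\mathbb R\to[0,1]$ and

$$u_i=\bar JK^{-\gamma}\sum_jJ_{ij}n_j+K^{1-\gamma}\mu_0.\tag{1}$$

The initial states are independent Bernoulli$(m_0)$ variables, and $\bar n=N^{-1}\sum_in_i$. Limits refer to a sequence of networks with $N\to\infty$.

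For fixed $K$ the mean-field equation is $\dot m=-m+F(m)$, $m(0)=m_0$, with

$$F(m)=\sum_{s=0}^K\binom Ksm^s(1-m)^{K-s}f\big(\bar JK^{-\gamma}s+K^{1-\gamma}\mu_0\big).\tag{2}$$

Eqn. 7 of Ref. [1] is the moment expansion of this function. Our two conditions are

$$a_k^2:=\frac1{N^2}\sum_j\Big(\sum_i(J^k)_{ij}\Big)^2\to0\quad\text{for all }k\ge0,\tag{3}$$

$$\frac1N\operatorname{Tr}\big[J^k(J^\top)^l\big]\to K^k\delta_{kl}\quad\text{for all }k,l\ge0.\tag{4}$$

**Theorem 1.** *For fixed $K\ge2$ the following are equivalent.*

*(a) Eqns. 3 and 4 hold.*

*(b) For every gain, all parameters and every $T$, $\sup_{t\le T}|\bar n(t)-m(t)|\to0$ in probability.*

*(c) For the AND rule, which sets a unit to $1$ exactly when all its inputs are $1$, $\bar n(t)\to m(t)$ in probability for one $t>0$ and one $m_0\in(0,1)$.*

The case $k=1$ of eqn. 3 is the column-sum condition of Ref. [1]. Larger $k$ exclude hubs that act through relays. Eqn. 4 excludes distinct short walks with the same endpoints.

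The proof also bounds the *finite-size* error. Let $\theta_r$ be the fraction of units whose inputs, followed back $r$ steps, do not form a tree. For every $r\ge1$,

$$\mathbb E|\bar n(t)-m(t)|\le 2(Kt)^r/r!+\theta_r+a_0+\dots+a_r.\tag{5}$$

We turn to *large in-degree*. From here on, except when $K$ is said to be fixed, we assume that $\gamma=1/2$, $K\to\infty$ and $K/N\to p\in[0,1)$. Gains are $C^2$ with bounded $f''$, which includes the error-function gain of Ref. [1]. We also assume the operator-norm bound

$$\sup_N\|A\|<\infty,\qquad A:=\frac{J-(K/N)\mathbf 1\mathbf 1^\top}{\sqrt{K(1-K/N)}}.\tag{6}$$

Put $g=\bar J\sqrt{1-p}$. The input splits into a common part and an individual part,

$$u_i=h_N+\bar J\sqrt{1-K/N}\;y_i,\qquad h_N=\sqrt K(\bar J\bar n+\mu_0),\qquad y=An.\tag{7}$$

A *pairing* is a set of ordered pairs $(i,j)$, $i\ne j$, in which no unit occurs twice as first entry or twice as second entry. We call vectors $Z_1,\dots,Z_N$ *asynchronous with law* $\Lambda_N$ if

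$$\frac1N\sum_{(i,j)\in\mathcal P_N}\Big[\psi(Z_i,Z_j)-\int\psi\,d\Lambda_N^{\otimes2}\Big]\to0\tag{8}$$

in probability, for all deterministic pairings $\mathcal P_N$ and all $\psi\in C^2$ with bounded second derivatives. The pairs may, for example, all be synaptically connected.

We say that the *Gaussian MFT* holds if, for any times $t_1,\dots,t_d$, the vectors $(n_i(0),y_i(t_1),\dots,y_i(t_d))$ are asynchronous with law $\mathrm{Bernoulli}(m_0)\otimes\mathcal N(0,\Gamma_N)$. Here

$$\Gamma_N(t_a,t_b)=\frac1N\sum_jn_j(t_a)n_j(t_b)-\bar n(t_a)\bar n(t_b).$$

This is what independent sampling of the presynaptic units predicts.

The condition on the network is that, for some array of numbers $\tau=(\tau_{kl})$,

$$\frac1N\sum_{i,j}\Big(\big[A^k(A^\top)^l\big]_{ij}-\tau_{kl}\delta_{ij}\Big)^4\to0\quad\text{for all }k,l\ge0.\tag{9}$$

By eqn. 6, it is enough that the largest of these entries tends to zero.

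**Theorem 2.** *Under the large-in-degree assumptions, including eqn. 6, the Gaussian MFT holds for all $f,\bar J,\mu_0,m_0$ if and only if eqn. 9 holds with $\tau_{kl}=\delta_{kl}$. In that case, for every $T$,*

$$\sup_{t\le T}\Big|\frac1N\sum_if(u_i(t))-\int f\,d\mathcal N\big(h_N(t),\,g^2\bar n(t)(1-\bar n(t))\big)\Big|\to0\tag{10}$$

*in probability.*

The martingale part of $\bar n(t)$ has variance at most $t/N$ [1]. So eqn. 10 says that $\bar n$ solves the integrated Gaussian mean-field equation, eqn. 12 of Ref. [1], up to a vanishing error. In dense networks the variance acquires the factor $1-p$.

Other arrays $\tau$ give other limits. Call the parameters *balanced* if $\bar J<0$, $f'>0$, and $m_0=m_*:=\mu_0/|\bar J|$ lies strictly between $\inf f$ and $\sup f$. The networks have an *asynchronous limit* if both of the following hold:

- For each $t>0$, $h_N(t)$ converges in probability to a deterministic number.
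- For any finite set of times, the vectors $(n_i(t_a),y_i(t_a))_a$ are asynchronous with a deterministic law independent of $N$.

**Theorem 3.** *Under the same assumptions, an asynchronous limit exists for all balanced parameters if and only if eqn. 9 holds for some $\tau$. Two such sequences with the same $p$ have the same limits for all balanced parameters if and only if they have the same $\tau$. For $\tau_{kl}=\delta_{kl}$, balanced parameters and $t>0$,*

$$\bar n(t)=m_*+\frac{h_*+o_{\mathbb P}(1)}{\bar J\sqrt K},\qquad\text{where}\quad\int f\,d\mathcal N\big(h_*,g^2m_*(1-m_*)\big)=m_*.\tag{11}$$

The proofs use several known ideas. Theorem 1 combines the ancestor-tree argument [4] with duality [11]. At large $K$, a Bakry–Émery computation [12] gives a gradient bound that depends on $A$ only through its operator norm; see Ref. [13] for that method in the Glauber dynamics of spin glasses. The bound lets us remove the feedback of order $\sqrt K$ and discretize time. We then pass to divergence-free iterations, as in Refs. [9, 14]. We prove that these are Gaussian by Stein's method in the form of Ref. [15], with the update noise taking the place of a random matrix. Necessity comes from expanding covariances in walks, as in linear-response theory [16].

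Two scenarios *illustrate the criteria*. In the first, $K$ is fixed. Let unit $i$ receive input from $i+1,\dots,i+K$ modulo $N$. This ring satisfies eqns. 10 and 11 of Ref. [1]. However, $N^{-1}\operatorname{Tr}[J^2J^\top]\to K(K-1)/2$, so MFT fails for the AND rule. It also fails for a sufficiently steep error-function gain.

If unit $i$ instead receives input from $Ki,\dots,Ki+K-1$ modulo $N$, then eqns. 3 and 4 hold. When $K$ divides $N$, this matrix has the same rows as a union of disjoint all-to-all blocks, which violates eqn. 4. Column sums and column overlaps, of any order, therefore cannot decide whether MFT holds.

In the second scenario $K$ diverges. Let $q$ be a prime power and $D\ge3$, with $q$ fixed or $q\to\infty$. Take the cyclic group $\mathbb F_{q^D}^*/\mathbb F_q^*$ as the set of units, and let $\mathsf T$ be the field trace to $\mathbb F_q$. Define

$$J_{xy}=\mathbb 1\{\mathsf T(y/x)=0\},\qquad J'_{xy}=\mathbb 1\{\mathsf T(xy)=0\}.\tag{12}$$

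The first matrix is the circulant of a Singer difference set. For $D=3$ it has $K\sim\sqrt N$, and for $q=2$ it has $K\sim N/2$. It satisfies eqns. 6 and 9 with $\tau_{kl}=\delta_{kl}$, so the Gaussian MFT is asymptotically exact on it at every coupling strength. The matrix $J'$ has the same rows and singular values, but $\tau_{kl}=\mathbb 1\{k+l\text{ even}\}$. It belongs to a different universality class.

The array $\tau$ can affect even the equal-time variance. For the gain used in the proof of necessity, with $m_*=1/2$, the limiting variance of $y_i(t)$ is

$$\tfrac14\big[1+g\,\tau_{21}(1-e^{-2t})\big]+O(g^2),\tag{13}$$

whereas the Gaussian MFT gives $1/4$. The Supplementary Material gives a network with $\tau_{21}\neq0$.

In this *letter* we have shown that counts of pairs of walks decide the validity of MFT in the two regimes studied. The results concern finite times. At large $K$ we assume eqn. 6, exclude the Heaviside gain and obtain no rate of convergence. Necessity in Theorem 2 is proved for the full Gaussian MFT, not for eqn. 10 alone. For general $\tau$ the limit is constructed from finite Gaussian recursions, and we have not derived a closed continuous-time equation for it.

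---

[1] F. Farkhooi and W. Stannat, Phys. Rev. Lett. **119**, 208301 (2017); arXiv:1701.07128.

[2] C. van Vreeswijk and H. Sompolinsky, Neural Comput. **10**, 1321 (1998).

[3] A. Renart et al., Science **327**, 587 (2010).

[4] B. Derrida, E. Gardner and A. Zippelius, Europhys. Lett. **4**, 167 (1987).

[5] D. Lacker, K. Ramanan and R. Wu, Ann. Appl. Probab. **33**, 843 (2023); A. Ganguly and K. Ramanan, arXiv:2205.01587.

[6] I. Horváth and D. Keliger, arXiv:2201.02041.

[7] G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **102**, 455 (1995); M. Grunwald, ibid. **106**, 187 (1996).

[8] A. Dembo, E. Lubetzky and O. Zeitouni, Ann. Appl. Probab. **31**, 2864 (2021); M. Arnese and K. Hu, arXiv:2604.05234; J. Touboul, arXiv:2610.38893.

[9] R. Dudeja, Y. M. Lu and S. Sen, arXiv:2204.04281; R. Dudeja, S. Sen and Y. M. Lu, arXiv:2208.02753; T. Wang, X. Zhong and Z. Fan, arXiv:2206.13037.

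[10] N. Gorini, C. Jones, D. Kunisky and L. Pesenti, arXiv:2604.11729.

[11] T. M. Liggett, *Interacting Particle Systems* (Springer, 1985).

[12] D. Bakry and M. Émery, Lecture Notes in Math. **1123**, 177 (1985).

[13] S. Wang, arXiv:2608.22159.

[14] J. Ma and L. Ping, IEEE Access **5**, 2020 (2017).

[15] S. Chatterjee, Probab. Theory Relat. Fields **143**, 1 (2009).

[16] V. Pernice, B. Staude, S. Cardanobile and S. Rotter, PLoS Comput. Biol. **7**, e1002059 (2011).

[17] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford, 2013).

[18] P. Deligne, *Cohomologie étale*, Lecture Notes in Math. **569** (Springer, 1977).

---

## Supplementary Material

### Fixed in-degree

*Proof of Theorem 1 and eqn. 5.* A walk from $i$ moves at each step to an input of the current unit. Thus $\theta_r$ is the fraction of units from which two distinct walks of lengths at most $r$ have the same endpoint. The integer $[J^k(J^\top)^l]_{ii}-K^k\delta_{kl}$ counts such ordered pairs of lengths $k$ and $l$, and lies in $[0,K^{k+l}]$. So eqn. 4 says that $\theta_r\to0$ for all $r$.

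Let $\vartheta_r$ be the fraction of pairs $(i,j)$ from which walks of lengths at most $r$ reach a common unit. Counting pairs of walks gives

$$a_r^2\le K^{2r}\vartheta_r,\qquad\vartheta_r\le(a_0+\dots+a_r)^2.$$

So eqn. 3 says that $\vartheta_r\to0$ for all $r$.

(a)⇒(b). Attach an independent uniform mark to each ring, and compute $n_i(t)$ recursively. If $i$ has not rung, return $n_i(0)$. Otherwise use the mark of its last ring and the states of its inputs just before that ring. The expected number of walks $i_0,\dots,i_{r-1}$ from $i$ carrying rings at decreasing times is $K^{r-1}t^r/r!$. Hence returning $0$ at depth $r$ changes the result with probability at most $(Kt)^r/r!$.

The same bound holds on the infinite $K$-ary tree. There the inputs of the root are independent copies of the root process, independent of its clock, so the mean of the root is $m(t)$.

The truncated value has the same law as on the tree for all but a fraction $\theta_r$ of the units. Two truncated values are independent for all but a fraction $\vartheta_r$ of the pairs. This proves eqn. 5. The number of rings in $[s,t]\subset[0,T]$ is $N(t-s)+o_{\mathbb P}(N)$ uniformly, which makes the convergence uniform in time.

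(b)⇒(c). The AND rule is given by a threshold gain.

(c)⇒(a). For the AND rule, reading the clocks backward gives $\mathbb E\prod_{j\in S_0}n_j(t)=\mathbb E\,m_0^{|S_t|}$. Here each member of the set $S_t$ is replaced by its $K$ inputs at rate one.

Compare this with a free system, in which each particle is independently replaced, at rate one, by $K$ particles at its inputs. Tag the initial particles and their offspring, and remove one tag whenever two tagged particles share a site. The tagged particles realize $S_t$. For the free system, the expectation of $m_0^{\#\text{particles}}$ is $m(t)$ from one initial particle and $m(t)^2$ from two. Therefore

$$\mathbb En_i(t)\ge m(t),\qquad\mathbb En_i(t)n_j(t)\ge m(t)^2.$$

Suppose two distinct walks from $i$, of lengths at most $r$, end at the same unit. If one extends the other, append to both a step different from the first step of the extension, using $K\ge2$. Now neither is a prefix of the other. With probability bounded below in terms of $r,K,t$, exactly their proper prefixes branch by time $t$. On that event there are boundedly many particles, and two share a site. Hence $\mathbb En_i(t)\ge m(t)+c$, with $c=c(r,K,t,m_0)>0$.

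The same argument applies to a pair counted by $\vartheta_r$. Thus $\mathbb E\bar n(t)\ge m(t)+c\theta_r$ and $\mathbb E\bar n(t)^2\ge m(t)^2+c\vartheta_r$, and (c) implies (a). ∎

### Comparison with a prescribed common input

We write $|\cdot|$ for the Euclidean norm, $\circ$ for the entrywise product and $W_2$ for the quadratic Wasserstein distance. Put $\operatorname{tr}=N^{-1}\operatorname{Tr}$, and $\|X\|_r^r=N^{-1}\sum_{ij}|X_{ij}|^r$ for $r=2,4$. We use the elementary bounds

$$\|X\|_2\le\|X\|,\qquad\|X\|_4^2\le\|X\|\,\|X\|_2,\qquad\|XYZ\|_2\le\|X\|\,\|Y\|_2\|Z\|,$$

$$\|X\circ Y\|_2\le\|X\|_4\|Y\|_4,\qquad\|X\circ X\|\le\|X\|^2.$$

Both $\|\operatorname{diag}X\|_2$ and $N^{-1}\sum_{(i,j)\in\mathcal P}|X_{ij}|$, for a pairing $\mathcal P$, are at most $\|X\|_4$.

Let $\kappa=1/[K(1-K/N)]$, so that $A_{jk}^2\le\kappa\to0$. We may assume $\kappa\le1/4$. For a deterministic Borel function $h$, the *reference chain* has the same initial law as the network and update probabilities

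$$q_j(t,x)=\kappa+(1-2\kappa)f\big(h(t)+g(Ax)_j\big).$$

Its expectation is denoted $\mathbb E^h$. Fix times $0=t_0<\dots<t_d\le T$. Constants $C$ never depend on $N$ or $h$. In Lemmas 1 and 2 they depend only on $f,d,T$ and on upper bounds for $|g|$ and $\|A\|$.

For a function $\Phi$ of several configurations, let $\operatorname{osc}_k\Phi$ be its oscillation when the $k$th bits of all its arguments vary and the other bits are fixed. Put $\ell(\Phi)^2=\max\sum_k(\operatorname{osc}_k\Phi)^2$.

**Lemma 1.** *For $t\in[t_a,t_{a+1}]$, let $V_t(x^0,\dots,x^a,x)$ be the conditional expectation of $\Phi(X(t_0),\dots,X(t_d))$ in the reference chain, given the recorded states $x^0,\dots,x^a$ and $X(t)=x$. Then $\ell(V_t)\le C\ell(\Phi)$.*

*Proof.* Let $D_jU=U|_{x_j=1}-U|_{x_j=0}$. The generator is $L=\sum_j(q_j-x_j)D_j$, with flip rates $c_j=|q_j-x_j|$. By Taylor's formula,

$$Q_{jk}:=D_kq_j=(1-2\kappa)\,g\,f'\big(h+g(Ax)_j\big)A_{jk}+O(A_{jk}^2).$$

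Since $0\le f\le1$, we have $f'^2\le2\|f''\|_\infty\min(f,1-f)$. Also $c_j\ge\kappa+\frac12\min(f,1-f)$. Hence

$$\|Q\|\le C,\qquad|Q_{jk}|\le C|A_{jk}|\sqrt{c_j}.$$

The columns of $A$ have bounded norm, so for all real $w$ and $z_1,\dots,z_N$,

$$2\Big|w\sum_jQ_{jk}z_j\Big|\le\sum_jc_jz_j^2+Cw^2.\tag{S1}$$

Write $\mathcal L=\partial_t+L$. The product rule is $D_k(UV)=UD_kV+VD_kU+(1-2x_k)D_kU\,D_kV$. If $\mathcal LU=0$, it gives

$$\mathcal LD_kU=D_kU-\sum_jQ_{jk}D_jU-(1-2x_k)\sum_jQ_{jk}D_jD_kU.$$

For any $W$ we have $\mathcal L(W^2)=2W\mathcal LW+\sum_jc_j(D_jW)^2$. Take $W=D_kU$ and apply eqn. S1 with $z_j=D_jD_kU$. This yields

$$\mathcal L\big[(D_kU)^2\big]\ge-2D_kU\sum_jQ_{jk}D_jU.\tag{S2}$$

For $U=V$, summing over $k$ and using $\|Q\|\le C$ gives $\mathcal L\sum_k(D_kV)^2\ge-C\sum_k(D_kV)^2$.

Next let $S$ be a nonempty set of recorded arguments. Let $U=D_k^SV$ be the mixed difference in the $k$th bits of these arguments. Again $\mathcal LU=0$, so $\mathcal L(U^2)=\sum_jc_j(D_jU)^2$. Eqns. S1 and S2 give $\mathcal L[U^2+(D_kU)^2]\ge-C(D_kU)^2$.

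Let $\mathcal E=\sum_k\sum_S(D_k^SV)^2$, where $S$ now runs over all nonempty sets of arguments, the current one included. We have shown that $\mathcal L\mathcal E\ge-C\mathcal E$. By Dynkin's formula, $\max\mathcal E_t\le e^{CT}\max\mathcal E_{t_{a+1}}$.

The mixed differences determine a function of $a+2$ bits up to a constant. So $\mathcal E$ is comparable to $\sum_k(\operatorname{osc}_kV)^2$, with constants depending only on $d$. Passing to the preceding time interval identifies two arguments, which does not increase $\ell$. Backward induction completes the proof. ∎

**Lemma 2.** *Let $X$ be a network with the same clocks and initial law, and with arbitrary predictable update probabilities $\pi_j(t)$. If $\ell(\Phi)\le\ell$, then*

$$\big|\Phi(X)-\mathbb E^h\Phi-M^h\big|\le C\ell\int_0^{t_d}|\pi(t)-q(t,X(t))|\,dt,$$

*where $M^h$ has mean zero and $\mathbb E\exp(\lambda M^h/\ell)\le C_\lambda$ for every real $\lambda$.*

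*Proof.* Evaluate $V_t$ along $X$. Its drift is $\sum_j(\pi_j-q_j)D_jV_t$, which Lemma 1 bounds as claimed. Let $M^h$ be the sum of its martingale part and $V_0-\mathbb EV_0$.

The martingale has jumps at most $C\ell$ and predictable quadratic variation at most $C\ell^2$. The exponential supermartingale therefore bounds its exponential moments, conditionally on $X(0)$.

A function of independent variables with $\sum_k\operatorname{osc}_k^2\le v$ everywhere deviates from its mean by more than $s$ with probability at most $2e^{-s^2/2v}$ [17, Theorem 6.7]. This handles $V_0$. ∎

An *observable* is a function

$$\Phi=\frac1N\sum_{(i,j)\in\mathcal P}\psi(Z_i,Z_j),\qquad Z_i=\big(x_i^a,(Ax^a)_i\big)_{a\le d},$$

where $\mathcal P$ is a pairing and $\psi$ is normalized by $|\nabla\psi(0)|\le1$ and $\|\nabla^2\psi\|\le1$. The cyclic pairing $(i,i+1)$ gives ordinary population averages.

On $[0,1]^{N(d+1)}$ we have $|\nabla\Phi|\le CN^{-1/2}$ and $\|\nabla^2\Phi\|\le C/N$. Taylor's formula gives $\ell(\Phi)\le CN^{-1/2}$. For the original network, Lemma 2 and eqn. 7 now give, uniformly in $h$,

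$$|\Phi(n)-\mathbb E^h\Phi|\le C\int_0^{t_d}\min(1,|h_N-h|)\,dt+|M^h|+o(1),\tag{S3}$$

$$\mathbb P(|M^h|>\varepsilon)\le C_\lambda e^{-\lambda\varepsilon\sqrt N}\quad\text{for all }\lambda,\varepsilon>0.\tag{S4}$$

### Gaussian fields on a deterministic matrix

Let $\xi,\xi'$ be independent standard Gaussian vectors, and put $\xi^\rho=\rho\xi+\sqrt{1-\rho^2}\,\xi'$. For Lipschitz $C^1$ functions $U,V$ we use the Gaussian covariance identity and the $L^4$ Poincaré inequality:

$$\operatorname{Cov}(U,V)=\int_0^1\mathbb E\,\nabla U(\xi)\cdot\nabla V(\xi^\rho)\,d\rho,\qquad\mathbb E|U-\mathbb EU|^4\le C\,\mathbb E|\nabla U|^4.\tag{S5}$$

Write $X\approx Y$ if $\mathbb E\|X-Y\|_4^4\to0$. The next lemma is an entrywise form of the vanishing of alternating centered products in free probability.

**Lemma 3.** *Let $B_a$ be deterministic matrices with $\|B_a\|\le C$ and $B_a\approx0$. Let $\Delta_a=\operatorname{diag}d_a(\xi)$, where $d_a$ is $C^1$, $\|\Delta_a\|\le C$, the Jacobian satisfies $\|\nabla d_a\|\le C$, and $\|\mathbb E\Delta_a\|_2\to0$. Then $W=B_0\Delta_1B_1\cdots\Delta_kB_k\approx0$.*

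*Proof.* We use induction on $k$, the case $k=0$ being the hypothesis. Write $W=P_a\Delta_aS_a$, so that $P_a\approx0$ by induction. Then $\nabla W_{ij}=\sum_a\sum_l(P_a)_{il}(S_a)_{lj}\nabla d_{a,l}$, and hence

$$|\nabla W_{ij}|^2\le C\sum_a\big[(P_a\circ P_a)(S_a\circ S_a)\big]_{ij}.$$

By eqn. S5, $\mathbb E\|W-\mathbb EW\|_4^4\le C\sum_a\mathbb E\|P_a\|_4^4\to0$.

For the mean, write $W=B_0\Delta_1Y$. For $a\ge2$ write $Y=Y_a\Delta_aS_a$, so that $Y_a\approx0$. The matrix $\Omega_a=\nabla d_1(\xi^\rho)\nabla d_a(\xi)^\top$ has bounded operator norm. Applying eqn. S5 to each entry gives

$$\mathbb E[\Delta_1Y]=\mathbb E\Delta_1\,\mathbb EY+\sum_{a\ge2}\int_0^1\mathbb E\big[(Y_a\circ\Omega_a)S_a\big]\,d\rho.$$

Thus $\|\mathbb EW\|_2\le C\|\mathbb E\Delta_1\|_2+C\sum_{a\ge2}\mathbb E\|Y_a\|_4\to0$. It follows that $\|\mathbb EW\|_4\to0$. ∎

Assume eqn. 9 until the proof of necessity. For real polynomials put $\langle b,b'\rangle=\sum_{k,l}b_kb'_l\tau_{kl}$. This form is positive semidefinite, and $b(A)b'(A)^\top\approx\langle b,b'\rangle I$. Let $\mathcal B=\{b:\langle b,1\rangle=0\}$, so that $b(A)\approx0$ for $b\in\mathcal B$. Call a function *smooth* if it is $C^2$ with bounded first and second derivatives.

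A *scheme* consists of i.i.d. standard Gaussian seeds $\xi_1,\dots,\xi_N$ of fixed dimension and finitely many fields, arranged in levels:

$$z^\alpha=b_\alpha(A)\big(\phi_\alpha(w_i)\big)_{i\le N},\qquad w_i=\big(\xi_i,(z_i^\beta)_\beta\big).$$

Here $b_\alpha\in\mathcal B$, and $\phi_\alpha$ is smooth and depends only on the seed and on fields of lower level. Neither depends on $N$. The fields are Lipschitz functions of the seeds, uniformly in $N$.

The *Gaussian model* of the scheme is the mean-zero Gaussian vector $w_*=(\xi_*,(z_*^\alpha))$ in which $\xi_*$ is standard, $z_*$ is independent of $\xi_*$, and

$$\mathbb E\,z_*^\alpha z_*^\beta=\langle b_\alpha,b_\beta\rangle\,\mathbb E\,\phi_\alpha(w_*)\phi_\beta(w_*).\tag{S6}$$

It is well defined, level by level, by the Schur product theorem. Call $\phi$ *centered* if $\mathbb E\phi(w_*)=0$ and $\mathbb E\,\partial_{z^\beta}\phi(w_*)=0$ for every $\beta$. A scheme is centered if all its $\phi_\alpha$ are.

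**Lemma 4.** *For a centered scheme and any pairings $\mathcal P_N$,*

$$\frac1N\sum_{(i,j)\in\mathcal P_N}W_2^2\big(\operatorname{Law}(w_i,w_j),\operatorname{Law}(w_*)^{\otimes2}\big)\to0.$$

*Proof.* We use induction on the number of levels, over all schemes at once. With no fields there is nothing to prove.

Fix $\rho$, and let a hat denote evaluation at $\xi^\rho$. The two copies of the scheme, with the top level removed, form a centered scheme with seeds $(\xi_i,\xi_i')$. The induction hypothesis applies to it.

Let $\mathcal D$ be the algebra of matrices $\Theta=\operatorname{diag}\theta(w_i,\hat w_i)$, where $\theta$ is bounded and $C^1$, has bounded gradient, and does not involve the top level. Let $\overline\Theta$ be the mean of $\theta$ in the Gaussian model of the doubled scheme. By induction, $\Theta-\overline\Theta I$ satisfies the hypotheses on $\Delta_a$ in Lemma 3.

Consider words $W=B_1\Delta_1\cdots\Delta_{k-1}B_k$ and $W'=B_1'\Delta_1'\cdots\Delta'_{l-1}B_l'$. The letters are $B_a=b_a(A)$ and $B_a'=b_a'(A)$ with polynomials in $\mathcal B$, and the diagonal factors lie in $\mathcal D$ with mean zero. We claim that for $\Theta\in\mathcal D$,

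$$W\Theta W'^\top\approx\delta_{kl}\,\overline\Theta\,\prod_{a\le k}\langle b_a,b_a'\rangle\prod_{a<k}\overline{\Delta_a\Delta_a'}\;I.\tag{S7}$$

To see this, put $c=\langle b_k,b_l'\rangle$ and split

$$B_k\Theta B_l'^\top=c\,\overline\Theta I+\overline\Theta\,(B_kB_l'^\top-cI)+B_k(\Theta-\overline\Theta I)B_l'^\top.$$

The last two terms contribute $\approx0$ by Lemma 3. If $k,l\ge2$, the first term leaves a shorter expression of the same form, with middle factor $\Delta_{k-1}\Delta'_{l-1}$. If exactly one of $k,l$ equals $1$, it leaves a word times a bounded diagonal matrix, which is $\approx0$. If $k=l=1$, it is the claimed scalar. This proves eqn. S7.

Let $G_c^\alpha$ and $R_c^\alpha$ be the Jacobians of $z^\alpha$ and of $(\phi_\alpha(w_i))_i$ with respect to the $c$th coordinates of the seeds. By the chain rule,

$$G_c^\alpha=b_\alpha(A)R_c^\alpha,\qquad R_c^\alpha=\operatorname{diag}(\partial_{\xi_c}\phi_\alpha)+\sum_\beta\operatorname{diag}(\partial_{z^\beta}\phi_\alpha)\,G_c^\beta.$$

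The scheme is centered, so $G_c^\alpha$ is a finite sum of terms $W\Theta$ as above, each with first letter $b_\alpha(A)$. In particular $G_c^\alpha\approx0$.

Write the left side of eqn. S7 as $B_1XB_1'^\top$. Then $\lim\mathbb E\operatorname{tr}X$ is the scalar on the right without the factor $\langle b_1,b_1'\rangle$. For $k,l\ge2$ this follows from eqn. S7 for the shorter words. Otherwise $X=\Theta$ or $X\approx0$. Summing over terms gives

$$\sum_cG_c^\alpha(\hat G_c^\beta)^\top\approx\langle b_\alpha,b_\beta\rangle\,\gamma_{\alpha\beta}(\rho)\,I,\qquad\gamma_{\alpha\beta}(\rho)=\lim\mathbb E\operatorname{tr}\sum_cR_c^\alpha(\hat R_c^\beta)^\top.$$

By eqn. S5, bounded convergence and the induction hypothesis,

$$\int_0^1\gamma_{\alpha\beta}\,d\rho=\lim\frac1N\sum_i\operatorname{Cov}\big(\phi_\alpha(w_i),\phi_\beta(w_i)\big)=\mathbb E\,\phi_\alpha(w_*)\phi_\beta(w_*).$$

For $(i,j)\in\mathcal P_N$ put $v=(w_i,w_j)-\mathbb E(w_i,w_j)$ and $\Sigma^{ij}=\int_0^1\nabla v(\xi)\nabla v(\xi^\rho)^\top d\rho$. Let $\Sigma$ be the covariance of two independent copies of $w_*$. The preceding estimates give $N^{-1}\sum_{\mathcal P_N}\mathbb E\|\Sigma^{ij}-\Sigma\|\to0$.

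By eqn. S5, the function $\varphi(s)=\mathbb Ee^{\mathrm is\lambda\cdot v}$ satisfies $\varphi'(s)=-s\,\mathbb E[e^{\mathrm is\lambda\cdot v}\lambda^\top\Sigma^{ij}\lambda]$. Hence

$$\big|\varphi(1)-e^{-\lambda^\top\Sigma\lambda/2}\big|\le|\lambda|^2\,\mathbb E\|\Sigma^{ij}-\Sigma\|.$$

So $v$ converges in law to $\mathcal N(0,\Sigma)$, uniformly outside a set of $o(N)$ pairs. Its fourth moments are bounded for all pairs by eqn. S5, which gives convergence in $W_2^2$ on average.

Finally, $N^{-1}|\mathbb Ez^\alpha|^2\le CN^{-1}\sum_i(\mathbb E\phi_\alpha(w_i))^2\to0$, by induction and centering. ∎

### Sufficiency

**Lemma 5.** *For $\varepsilon>0$ there are laws $\Lambda_{h,\varepsilon}$ of $(x^a,y^a)_{a\le d}$, with finite second moments and $x^a\in[0,1]$, such that for all large $N$, all $h$ and all observables,*

$$\Big|\mathbb E^h\Phi-\frac{|\mathcal P|}N\int\psi\,d\Lambda_{h,\varepsilon}^{\otimes2}\Big|\le\varepsilon.$$

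*They depend on the networks only through $\tau$, $p$ and the bound in eqn. 6. If $\tau_{kl}=\delta_{kl}$, then under $\Lambda_{h,\varepsilon}$ the vector $(y^a)$ is Gaussian, has mean zero and the covariance of $(x^a)$, and is independent of $x^0$. The law of $x^0$ is within $\varepsilon$ of Bernoulli$(m_0)$ in $W_2$.*

*Proof.* First we discretize. Choose a grid $(s_k)$ of mesh at most $\delta$ that contains the $t_a$. Let $X$ update on $(s_{k-1},s_k]$ with probabilities $f(h(t)+g(AX(s_{k-1}))_j)$. On that interval $\mathbb E|X(t)-X(s_{k-1})|^2\le N\delta$. Lemma 2 therefore gives $|\mathbb E\Phi(X)-\mathbb E^h\Phi|\le C(\sqrt\delta+\kappa)$, with $C$ independent of the grid. Fix a grid for which this is eventually below $\varepsilon/3$.

At the grid times, $X$ has the law of the recursion $x_i^k=\mathbb 1\{U_i^k\le P_k(x_i^{k-1},(Ax^{k-1})_i)\}$. Here the $U_i^k$ are independent and uniform, $P_0=m_0$, and

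$$P_k(x,y)=e^{s_{k-1}-s_k}x+\int_{s_{k-1}}^{s_k}e^{t-s_k}f(h(t)+gy)\,dt.$$

Next we smooth. The $P_k$ are smooth, uniformly Lipschitz in $h$, and map $[0,1]\times\mathbb R$ to $[0,1]$. Given $\eta>0$, choose by Arzelà–Ascoli a finite subfamily that approximates each $P_k$, by some $\tilde P_k$, within $\eta$ on $[0,1]\times[-1/\eta,1/\eta]$. Let $\chi$ be a smooth nondecreasing function equal to $0$ below $-1$ and to $1$ above $1$. Define

$$\tilde x_i^k=\chi\Big(\eta^{-1}\big[\tilde P_k(\tilde x_i^{k-1},(A\tilde x^{k-1})_i)-U_i^k\big]\Big).$$

The values $x_i^k$ and $\tilde x_i^k$ differ only if $U_i^k$ is within $\eta$ of the interval between the two thresholds. At most $C\eta^2N$ entries of $A\tilde x^{k-1}$ exceed $1/\eta$ in modulus. So $e_k^2=N^{-1}\mathbb E|x^k-\tilde x^k|^2$ satisfies $e_0^2\le2\eta$ and $e_k^2\le C(e_{k-1}+\eta)$. The grid is fixed, so for small $\eta$ the change in $\mathbb E\Phi$ is below $\varepsilon/3$, and $e_0\le\varepsilon$. Only finitely many smoothed recursions occur.

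Finally we express each smoothed recursion through a centered scheme. Write $U_i^k$ as the Gaussian distribution function of a seed coordinate. Suppose that $\tilde x_i^k=\theta(w_i)$ for a smooth $\theta$ and a centered scheme, as is true for $k=0$. With $c_\alpha=\mathbb E\,\partial_{z^\alpha}\theta(w_*)$, the function $\theta-\mathbb E\theta(w_*)-\sum_\alpha c_\alpha z^\alpha$ is centered. Therefore

$$\tilde x^k=\mathbb E\theta(w_*)\,\mathbf 1+\sum_\mu b_{k\mu}(A)\big(\phi_\mu(w_i)\big)_i,\tag{S8}$$

where each $\phi_\mu$ is centered and each $b_{k\mu}$ is either $1$ or of the form $c_\alpha b_\alpha$.

Apply $A$ and use $A\mathbf 1=0$. Split each polynomial $\lambda b_{k\mu}(\lambda)$ into a constant and an element of $\mathcal B$, and add the corresponding fields as a new level. The enlarged scheme is centered, and $(A\tilde x^k)_i$ and $\tilde x_i^{k+1}$ are smooth functions of its $w_i$. Let $\Lambda_{h,\varepsilon}$ be the law of these functions, at the times $t_a$, in the final Gaussian model. Lemma 4 gives the required estimate.

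Now let $\tau_{kl}=\delta_{kl}$. Multiplication by $\lambda$ preserves $\langle\cdot,\cdot\rangle$ and maps every polynomial into $\mathcal B$. So $A\tilde x^k$ is a sum of fields. In the model these sums are jointly Gaussian and independent of the seed. By eqn. S6 their covariances are

$$\sum_{\mu,\nu}\langle b_{k\mu},b_{l\nu}\rangle\,\mathbb E\,\phi_\mu(w_*)\phi_\nu(w_*).$$

Gaussian integration by parts gives $\mathbb E[\phi(w_*)z_*^\beta]=0$ for centered $\phi$, and $\langle1,b_\beta\rangle=0$. By eqns. S6 and S8, the same sum is thus the model covariance of $\tilde x^k$ and $\tilde x^l$. ∎

*Proof of sufficiency in Theorem 2.* Fix $\varepsilon>0$ and divide $[0,T]$ into intervals of length at most $\delta=\varepsilon/\sqrt K$, using $\lceil T/\delta\rceil$ intervals. Since $N\delta\ge\varepsilon\sqrt N$, with probability tending to one each interval contains at most $2N\delta$ rings. Then $\bar n$ is within $3\delta$ of a step function on this partition, with values in $\delta\mathbb Z\cap[0,1]$ and jumps at most $3\delta$.

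There are at most $(1+1/\delta)7^{\lceil T/\delta\rceil}\le e^{C\sqrt N/\varepsilon}$ such functions. Hence $h_N$ is uniformly within $3|\bar J|\varepsilon$ of a member of a deterministic set $\mathcal H$ of that size. By eqn. S4 with large $\lambda$, $\max_{h\in\mathcal H}|M^h|\le\varepsilon$ with probability tending to one.

Apply eqn. S3 and Lemma 5 to the observable in eqn. 8, and to the first and second empirical moments of the $n(t_a)$. With probability tending to one, all are within $C\varepsilon$ of their values under a single $\Lambda_{h,\varepsilon}$. In particular, the covariance of $(y^a)$ under that law is within $C\varepsilon$ of $\Gamma_N$. The Gaussian integral of $\psi$ is uniformly continuous on bounded sets of covariances. Letting $\varepsilon\to0$ proves the Gaussian MFT.

The functions $y\mapsto f(c+gy)$, $c\in\mathbb R$, are uniformly bounded and uniformly Lipschitz, and $|y|^2\le CN$. So the Gaussian MFT holds uniformly over this family, which gives eqn. 10 at each fixed $t$. Counting rings in short intervals gives uniformity in $t$. ∎

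Now take balanced parameters. For a law $\nu$ with $\int y^2d\nu\le\sup_N\|A\|^2$, let $H(\nu)$ be the unique root of $\int f(H+gy)\,d\nu=m_*$. By Chebyshev's inequality, $H$ is bounded. For the same reason $\int f'(c+gy)\,d\nu$ is bounded below, uniformly in $\nu$ and in bounded $c$. Thus, for bounded $c$,

$$|H(\nu)-c|\le C\Big|\int f(c+gy)\,d\nu-m_*\Big|.\tag{S9}$$

In particular $H$ is Lipschitz for $W_2$. Let $H_N(t)$ be its value at the empirical law of $y(t)$.

**Lemma 6.** *For balanced parameters and $t>0$, $h_N(t)-H_N(t)\to0$ in probability. Eqn. 9 is not needed for this.*

*Proof.* We have $h_N=\bar J\sqrt K(\bar n-m_*)$, so $h_N(0)$ is tight. The drift of $h_N$ is $\bar J\sqrt K\,(N^{-1}\sum_if(u_i)-m_*)-h_N$. For large $N$, this is at most $-c_\varepsilon\sqrt K$ whenever $h_N-H_N\ge\varepsilon$, where $c_\varepsilon>0$.

The martingale part of $h_N$ has vanishing jumps and predictable quadratic variation of rate at most $\bar J^2$. Also, $|H_N(t)-H_N(s)|^2$ is at most $C/N$ times the number of rings in $[s,t]$. Hence $h_N-H_N$ is the integrated drift plus a process $Y_N$ that is tight and asymptotically equicontinuous in probability.

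Suppose that $h_N(t)-H_N(t)\ge2\varepsilon$. Let $s$ be the supremum of the earlier times at which this difference is at most $\varepsilon$, or $0$ if there are none. On this event $c_\varepsilon\sqrt K(t-s)$ is bounded by a tight variable. So, up to events of vanishing probability, $t-s\to0$ and $s>0$. Then $Y_N(t)-Y_N(s-)\ge\varepsilon$, which has vanishing probability. The other sign is treated in the same way. ∎

Lemma 6 gives $\bar n(t)\to m_*$. Under the Gaussian MFT, eqn. S9 then gives $H_N(t)\to h_*$. This proves eqn. 11.

*Proof of sufficiency in Theorem 3.* By Lemma 5, the integrals of any normalized $\psi$ of one argument under $\Lambda_{h,\varepsilon}$ and $\Lambda_{h,\varepsilon'}$ differ by at most $\varepsilon+\varepsilon'$. Choose a normalized $\psi_0\ge0$ that vanishes near $0$ and is a positive multiple of $|z|^2$ for $|z|\ge1$. The functions $R^2\psi_0(\cdot/R)$ are also normalized, so second moments are uniformly integrable as $\varepsilon\to0$. Hence $\Lambda_{h,\varepsilon}$ converges in $W_2$ to a law $\Lambda_h$.

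This law describes the limit of $\mathbb E^h\Phi$. It depends on the networks only through $\tau$ and $p$, because two sequences can be given a common bound in eqn. 6.

Let $\nu_t[h]$ be the resulting law of $y(t)$. It is continuous in $t$, since $\mathbb E^h|X(t)-X(s)|^2\le N|t-s|$. Apply Lemma 2 to two reference chains and use eqn. S9:

$$|H(\nu_t[h])-H(\nu_t[h'])|\le C\int_0^t|h-h'|\,ds.$$

By Picard iteration, the equation $h(t)=H(\nu_t[h])$ has a unique continuous solution.

For this $h$, apply eqn. S3 to $N^{-1}\sum_if(h(t)+gy_i(t))$, whose reference expectation tends to $m_*$. By eqns. S4 and S9 and Lemma 6, the function $e(t)=\limsup_N\mathbb E\min(1,|h_N(t)-h(t)|)$ satisfies $e(t)\le C\int_0^te$ for $t>0$. So $e(t)=0$ for $t>0$. Eqn. S3 now gives eqn. 8 with law $\Lambda_h$. ∎

### Necessity

Assume either that the Gaussian MFT holds for all parameters, or that an asynchronous limit exists for all balanced parameters. Choose an admissible gain with

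$$f'>0,\qquad f(-u)=1-f(u),\qquad f(u)=\tfrac12+u\ \text{ for }|u|\le\tfrac14.$$

Take $m_0=m_*=\frac12$ and $-1<g<0$. The law of the network is invariant under $n\mapsto\mathbf 1-n$, which reverses the signs of $h_N$ and $y$. Under either hypothesis $h_N(t)$ has a deterministic limit for $t>0$; in the first case this is the argument for eqn. 11. By symmetry the limit is $0$. By eqn. S3, observables have asymptotically the same means as in the reference chain with $h=0$.

In that chain put $\zeta=X-\frac12\mathbf 1$, which has mean zero. For $0\le s\le t\le T$ let $\Gamma(t,s)=\mathbb E\,\zeta(t)\zeta(s)^\top$. Apply Lemma 2 to $v\cdot X(t)$ with $|v|=1$. It shows that $\|\Gamma\|$ and each moment of $y_j=(A\zeta)_j$ are bounded uniformly in $N$, $j$ and $g$.

Call a sequence of matrices $S$ *scalar* if $\|S-(\operatorname{tr}S)I\|_4\to0$.

*Step 1: $A\Gamma(t,0)$ and $A\Gamma(t,s)A^\top$ are scalar.* Let $S$ be either matrix. Its entries are $\mathbb E\,y_i(t)\zeta_j(0)$ or $\mathbb E\,y_i(t)y_j(s)$. Observables are bounded, so we may take expectations in eqn. 8. This gives $N^{-1}\sum_{\mathcal P}S_{ij}\to0$ for all pairings. Restricting the cyclic pairing to arbitrary subsets also gives $N^{-1}\sum_i|S_{ii}-\operatorname{tr}S|\to0$.

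Each row and column has at most $C/\varepsilon^2$ entries of modulus above $\varepsilon$. The off-diagonal ones therefore split into boundedly many pairings of constant sign, each of size $o(N)$. The remaining off-diagonal entries contribute at most $C\varepsilon^2$ to $\|\cdot\|_4^4$. Letting $\varepsilon\to0$ proves the claim.

*Step 2: expansion in $g$.* Put $\varrho_j=q_j-\frac12-gy_j$. The moment bounds give $\mathbb E\varrho_j^2\le C\kappa^2+C_r|g|^r$ for every $r$. We have

$$d\zeta=\big[(gA-I)\zeta+\varrho\big]dt+dM.$$

The coordinates of the martingale $M$ are orthogonal, with variance rates $c_j=\frac12-2(gy_j+\varrho_j)\zeta_j$. Put $E_t=e^{(gA-I)t}$. Variation of constants gives

$$\Gamma(t,s)=\tfrac14E_tE_s^\top+\int_0^sE_{t-v}\Big[\tfrac12I-2g\operatorname{diag}\big(A\Gamma(v,v)\big)\Big]E_{s-v}^\top\,dv+\mathrm{err}.$$

Here $\limsup_N\sup_{s,t}\|\mathrm{err}\|_2=O(|g|^r)$ for every $r$. To bound the terms containing $\varrho$, we used $\|\mathbb E\,ab^\top\|_2^2\le N^{-1}\mathbb E|a|^2\,\|\mathbb E\,bb^\top\|$.

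Iterating this equation gives, for every $R$,

$$\limsup_N\sup_{s,t}\Big\|\Gamma-\sum_{r\le R}g^r\Gamma_r\Big\|_2=O(|g|^{R+1}).\tag{S10}$$

The matrices $\Gamma_r$ have bounded norm and do not depend on $g$. With $\omega_k(t)=e^{-t}t^k/k!$, they satisfy

$$\begin{aligned}\Gamma_r(t,s)={}&\sum_{k+l=r}\beta_{kl}(t,s)A^k(A^\top)^l\\&-2\sum_{k+l+r'=r-1}\int_0^s\omega_k(t-v)\,\omega_l(s-v)\,A^k\operatorname{diag}\big(A\Gamma_{r'}(v,v)\big)(A^\top)^l\,dv,\end{aligned}\tag{S11}$$

$$\beta_{kl}(t,s)=\tfrac14\omega_k(t)\omega_l(s)+\tfrac12\int_0^s\omega_k(t-v)\,\omega_l(s-v)\,dv.$$

Eqn. S10 also holds in $\|\cdot\|_4$: use it at order $2R+1$ together with $\|X\|_4^2\le\|X\|\|X\|_2$. Now divide by successive powers of $g$ and let $g\to0$. Step 1 shows that every $A\Gamma_r(t,0)$ and every $A\Gamma_r(t,s)A^\top$ is scalar.

*Step 3: recovering $\tau$.* Pass to a subsequence on which every $\operatorname{tr}[A^k(A^\top)^l]$ converges, and call the limits $\tau_{kl}$. Since $A\Gamma_r(t,0)=\frac14\omega_r(t)A^{r+1}$, all powers of $A$ and $A^\top$ are scalar.

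Suppose that $A^k(A^\top)^l$ is scalar whenever $k+l\le r+1$, as is true for $r=0$. Use eqn. S11 successively for $\Gamma_0,\dots,\Gamma_r$, replacing each diagonal matrix by its scalar limit. Up to $o(1)$ in $\|\cdot\|_2$,

$$\Gamma_r=\sum_{k+l\le r}\beta^r_{kl}\,A^k(A^\top)^l.$$

Here $\beta^r_{kl}=\beta_{kl}$ for $k+l=r$, and the other coefficients depend only on the $\tau_{ab}$ with $a+b\le r$. It follows that $\sum_{k+l=r}\beta_{kl}(t,s)A^{k+1}(A^\top)^{l+1}$ is scalar for all $s\le t$.

The functions $\beta_{kl}$ with $k+l=r$ are linearly independent, because $\beta_{kl}=t^ks^l/(4\,k!\,l!)+O(t^{r+1})$. So each $A^{k+1}(A^\top)^{l+1}$ with $k+l=r$ is scalar. By induction, eqn. 9 holds along the subsequence.

The coefficients of $g^r$ in the limiting traces of $A\Gamma(t,0)$, $A\Gamma A^\top$ and $\Gamma$ are, respectively,

$$\tfrac14\omega_r(t)\,\tau_{r+1,0},\qquad\sum_{k+l\le r}\beta^r_{kl}\,\tau_{k+1,l+1},\qquad\sum_{k+l\le r}\beta^r_{kl}\,\tau_{kl}.\tag{S12}$$

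If an asynchronous limit exists, the first two traces converge to second moments of its law. Induction on $r$ and linear independence then determine $\tau$ from the limit laws. So all subsequences give the same $\tau$, and sequences with equal limits have equal $\tau$. This completes the proof of Theorem 3.

Under the Gaussian MFT, the first expression in eqn. S12 vanishes, and the other two agree because $\bar n\to\frac12$. Hence $\tau_{k0}=0$ for $k\ge1$ and, by the same induction, $\tau_{k+1,l+1}=\tau_{kl}$. Since $\tau$ is symmetric and $\tau_{00}=1$, we get $\tau_{kl}=\delta_{kl}$. This completes the proof of Theorem 2. ∎

Eqn. 13 follows from eqn. S12, using $\tau_{10}=0$, $\tau_{11}=1$, $\beta_{00}(t,t)=\frac14$ and $\beta_{10}(t,t)=\beta_{01}(t,t)=\frac18(1-e^{-2t})$.

### The examples

*First scenario.* The recursion in the proof of Theorem 1 uses on average at most $e^{Kt}$ rings. Changing the $K+1$ relevant values of the gain by at most $\varepsilon$ therefore changes $\mathbb En_i(t)$ and $m(t)$ by at most $\varepsilon e^{Kt}$. The positive gap for the AND rule on the ring thus persists for a steep error-function gain with threshold between $K-1$ and $K$ active inputs.

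For inputs $Ki,\dots,Ki+K-1$, all column sums equal $K$, which gives eqn. 3. Walks of length $k$ from $i$ end at $K^ki+a$ with $0\le a<K^k$, and these are distinct for large $N$. A coincidence between lengths $k\neq l$ forces $(K^k-K^l)i$ into a bounded set of residues modulo $N$. This happens for boundedly many $i$, which gives eqn. 4.

*Second scenario.* Put $Q=q^D$, so that $N=(Q-1)/(q-1)$ and $K=(Q/q-1)/(q-1)$. Let $\mathsf e$ be a nontrivial additive character of $\mathbb F_q$. Expand the indicator in eqn. 12 in additive characters. A nontrivial character $\chi$ of the group of units is then an eigenvector of $J$ with eigenvalue $\mathfrak g(\chi)/q$, where

$$\mathfrak g(\chi)=\sum_{x\in\mathbb F_Q^*}\chi(x)\,\mathsf e(\mathsf Tx)$$

is a Gauss sum of modulus $\sqrt Q$.

The rows of $A$ have norm one. Hence $AA^\top=A^\top A=c^2\Pi$, with $\Pi=I-\mathbf 1\mathbf 1^\top/N$ and $c^2=N/(N-1)$. This gives eqn. 6, and it reduces eqn. 9 to showing that the entries of $A^k$ are small for $k\ge1$.

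Let $\mathrm{Kl}_k(a)=\sum_{x_1\cdots x_k=a}\mathsf e(\mathsf T(x_1+\dots+x_k))$, so that $\mathfrak g(\chi)^k=\sum_{a\neq0}\chi(a)\mathrm{Kl}_k(a)$. Fourier inversion gives

$$(A^k)_{xy}=\frac{c^k}{Q^{k/2}}\Big[\sum_{a\in(y/x)\mathbb F_q^*}\mathrm{Kl}_k(a)-\frac{(-1)^k}N\Big].$$

Deligne's bound [18] states that $|\mathrm{Kl}_k(a)|\le kQ^{(k-1)/2}$ for $a\ne0$. Therefore $|(A^k)_{xy}|\le kc^kq^{1-D/2}\to0$, and $\tau_{kl}=\delta_{kl}$.

The matrix $J'$ is symmetric and is a row permutation of $J$, so $A'^2=c^2\Pi$. Its positive even powers are multiples of $\Pi$, and its odd powers are multiples of $A'$, whose entries tend to zero. This gives $\tau_{kl}=\mathbb 1\{k+l\text{ even}\}$.

Finally, let $q\to\infty$ and $0<p<1$. Join two points of $\mathbb F_q^2$ when the line through them has one of $s\sim pq$ prescribed directions. The projections onto mean-zero functions that are constant along different directions are mutually orthogonal. Hence $J\Pi=qP-s\Pi$ for a projection $P\le\Pi$ of rank $s(q-1)$. Every positive power of $A$ is a combination of $A$ and $\Pi$ with convergent coefficients. So eqns. 6 and 9 hold, with $\tau_{21}=(1-2p)/\sqrt{p(1-p)}$, which is nonzero for $p\neq\frac12$.
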